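\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\B}{\tilde{\mathbf{B}}}
\newcommand{\XiX}{\boldsymbol{\Xi}^X}
\newcommand{\XiY}{\boldsymbol{\Xi}^Y}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\frob}[1]{\bigl\|#1\bigr\|_{\mathrm{F}}}
\newcommand{\defeq}{\triangleq}
\allowdisplaybreaks

\title{A Short Proof that Softmax Regression\\ Selects Universal Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

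\begin{document}
\maketitle

\begin{abstract}
Huang, Xu, Zheng, and Wornell showed that, in a local regime, the best features for detecting an unknown attribute are also the ones that minimize the log-loss of a softmax network. In this paper, we give short proofs of both halves of this result from one device: a distribution with prescribed feature means can be written down explicitly by a linear perturbation. The error exponent then needs no large deviation theorem or information projection. The log-loss obeys an exact identity, so its minimizer need not be localized in advance. The proofs also give relative error bounds that are uniform over all features.
\end{abstract}

\section{Introduction}

One way to explain the features learned by a neural network is to exhibit an inference problem that they solve. Huang, Xu, Zheng, and Wornell~\cite{hxzw} did this in two steps. Their universal feature selection theorem \cite[Thm.~1]{hxzw} computes the average error exponent with which a feature of $X$ detects a random weak attribute of $Y$, and shows that the leading singular vectors of a dependence matrix maximize it. Their softmax theorem \cite[Thm.~4]{hxzw} shows that the same vectors minimize the log-loss when $X$ and $Y$ are weakly dependent. Both results are developed further in the monograph~\cite{hmwz}. Tang and Han~\cite{th} relax the symmetry assumption of the first, quoting the underlying exponent formula from~\cite{hmwz}. Shisher, Ornee, and Sun~\cite{sos} extend the second to other losses, following the same plan as~\cite{hxzw}.

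In these proofs, the effort goes into locating an optimizer that has no closed form. For the first theorem, \cite{hxzw} applies Cram\'er's theorem, places the resulting information projection in an exponential family, expands that family and its log-partition function, and solves approximately for the parameter. For the second, it proves through two auxiliary lemmas that the optimal logits are small, and only then expands the loss.

In this paper, we avoid locating the optimizer in advance. Both problems see a distribution only through certain means, and a linear perturbation matches these means exactly. For the first theorem, this gives the converse, while Markov's inequality gives achievability (Appendix~\ref{app:ufs}). For the second, it gives the identity~\eqref{eq:identity}, valid for all weights however large, from which the optimal loss can be read off. We use no lemma of~\cite{hxzw}. Beyond Taylor's formula and the singular value decomposition (SVD), the only tools are Markov's inequality, the weak law of large numbers, and Pinsker's inequality $\|P-Q\|_1^2\le 2D(P\|Q)$. Two points in the statement of \cite[Thm.~1]{hxzw} need care, namely the dimension in the denominator and the class of decision rules; see Remarks~\ref{rem:dim} and~\ref{rem:rules}. We do not revisit the backward projection and hidden-layer results \cite[Thms.~3 and~5]{hxzw}.

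The ingredients are classical. The exponential Markov bound and the change of measure are the usual two halves of a large deviation argument~\cite{dz}, and the quadratic approximation of the divergence underlies~\cite{bz}. Linear perturbations are used to match means in survey calibration~\cite{ds}. The identity~\eqref{eq:identity} is a relative of Csisz\'ar's Pythagorean identity~\cite{csiszar}, which is applied at the exact information projection in~\cite{gt} and \cite[Prop.~II.7]{uhmsv}. The closeness of bilinear and log-bilinear models near independence is discussed by Goodman~\cite{goodman}. Our contribution is the observation that the explicit linear perturbation suffices for both theorems.

\textbf{Notations:} The alphabets $\X,\Y$ are finite, the marginals $P_X,P_Y$ are strictly positive, and logarithms are natural. A function $s$ of $X$ or of $Y$ has mean $\mu_s$ under the marginal, and $\tilde s\defeq s-\mu_s$. We take $\eps$ sufficiently small. The threshold for this, and all constants in $O(\cdot)$, depend only on a fixed positive lower bound for the entries of $P_X$ and $P_Y$. Estimates for functions and matrices hold entrywise.

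\section{Preliminary and Definition}

The canonical dependence matrix is the $|\Y|\times|\X|$ matrix
\[
\B(y,x)\defeq\frac{P_{XY}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}}.
\]
It satisfies $\B\sqrt{P_X}=0$ and $\B^\T\sqrt{P_Y}=0$. Let $\psi_1,\dots,\psi_{|\X|}$ be an orthonormal basis of right singular vectors ending with $\sqrt{P_X}$, and let $\sigma_1\ge\dots\ge\sigma_{|\X|}=0$ be the singular values. We fix $1\le k<\min\{|\X|,|\Y|\}$.

For a feature $f\colon\X\to\reals^k$, let $\XiX$ be the matrix with rows $\sqrt{P_X(x)}\,\tilde f(x)^\T$, and let $\bPi_f$ be the orthogonal projection onto its column space. Directly from the definitions,
\begin{equation}\label{eq:row}
\text{row $y$ of }\B\XiX=\sqrt{P_Y(y)}\;\E[\tilde f(X)\mid Y=y]^\T .
\end{equation}
The H-score of~\cite{hxzw} is
\[
H(f)\defeq\tfrac12\frob{\B\bPi_f}^2
=\tfrac12\frob{\B\XiX\bigl((\XiX)^\T\XiX\bigr)^{-1/2}}^2,
\]
where the second form requires a nonsingular covariance $(\XiX)^\T\XiX$. The feature $f^*\defeq(\psi_1,\dots,\psi_k)/\sqrt{P_X}$ has score $H^*\defeq\frac12\sum_{i\le k}\sigma_i^2$. No feature does better, by the following form of Ky Fan's maximum principle~\cite{fan}.

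\begin{lemma}\label{lem:fan}
Every $f\colon\X\to\reals^k$ satisfies
\[
H^*-H(f)\ge\tfrac14(\sigma_k^2-\sigma_{k+1}^2)\frob{\bPi_f-\bPi_{f^*}}^2 .
\]
If $H(f)=H^*$, then $\B\bPi_f$ is an SVD of $\B$ truncated to its $k$ leading terms.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fan}.
\end{proof}

\begin{definition}[$\eps$-Dependence]
$X$ and $Y$ are $\eps$-dependent if $\|\B\|_{\mathrm F}\le\eps$.
\end{definition}

\begin{definition}[$\eps$-Attribute]
Let $X\leftrightarrow Y\leftrightarrow V$ be a Markov chain, and define the information vectors $\phi_v$ by
\begin{equation}\label{eq:attr}
P_{Y|V}(y|v)=P_Y(y)+\sqrt{P_Y(y)}\,\phi_v(y).
\end{equation}
Then $V$ is an $\eps$-attribute of $Y$ if $\|\phi_v\|\le\eps$ for every $v$.
\end{definition}

Finally, suppose that $P$ and $Q=P(1+\ell)$ are distributions, with $|\ell|\le\delta\le\frac12$. Then $\E_P[\ell]=0$, and Taylor's formula gives
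\begin{align}
D(Q\|P)&=\E_P[(1+\ell)\log(1+\ell)-\ell]\notag\\
&=(1+O(\delta))\,\tfrac12\E_P[\ell^2].\label{eq:kl}
\end{align}

\section{Universal Feature Selection}\label{sec:ufs}

We wish to decide between two values $v,v'$ of an $\eps$-attribute. The samples $x_1,\dots,x_n$ are i.i.d.\ given $V$, and we retain only $h^k=\frac1n\sum_{l=1}^n f(x_l)$. The feature $f$ is chosen before the \emph{configuration} $(P_V,\{\phi_v\})$ is drawn from the following kind of prior.

\begin{definition}[RIE]
Let $\cS$ be the space of information vectors and $N\defeq\dim\cS$. A rotation invariant ensemble (RIE) is a law on configurations that is unchanged when any one orthogonal map of $\cS$ is applied to all the $\phi_v$.
\end{definition}

\begin{remark}\label{rem:dim}
The average in~\cite{hxzw} is computed with $\cS=\reals^{|\Y|}$, so that $N=|\Y|$. This is meaningful if the component of $\phi_v$ along $\sqrt{P_Y}$ is discarded in~\eqref{eq:attr}. If~\eqref{eq:attr} is read literally, then $\cS$ is the hyperplane orthogonal to $\sqrt{P_Y}$, and the constant must be $N=|\Y|-1$. Our proof covers both readings, and they give the same optimal features.
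\end{remark}

A decision rule is a sequence of maps $\reals^k\to\{v,v'\}$, the $n$th of which is applied to $h^k$. Its exponent is $\liminf_n(-\frac1n\log p_{\mathrm e})$, where $p_{\mathrm e}$ is its error probability under any fixed positive priors. The proof in~\cite{hxzw} takes the rule to be a threshold on a particular linear function of $h^k$. We allow a larger class.

\begin{definition}[Regular Rule]
A rule is regular if every open ball in $\reals^k$ contains an open ball on which the $n$th map is constant for infinitely many $n$.
\end{definition}

A fixed rule with an open or closed decision region is regular. So is a linear threshold rule, even if it varies with $n$: normalize its coefficients, pass to a convergent subsequence, and take a ball away from the limiting hyperplane. Let $E_{h^k}(v,v')$ be the supremum of the exponents of regular rules.

\begin{theorem}[Universal Feature Selection]\label{thm:ufs}
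Let $P_{XY}$ be arbitrary, let $f$ have nonsingular covariance, and put $z\defeq\phi_v-\phi_{v'}$. For every $\eps$-attribute,
\begin{equation}\label{eq:pointwise}
E_{h^k}(v,v')=(1+O(\eps))\,\tfrac18\bigl\|\bPi_f\B^\T z\bigr\|^2 .
\end{equation}
Over any RIE of $\eps$-attributes,\footnote{Since \eqref{eq:pointwise} holds for each configuration, \eqref{eq:ufs} holds for both inner and outer expectations, and measurability plays no role.}
\begin{equation}\label{eq:ufs}
\E[E_{h^k}(v,v')]=(1+O(\eps))\,\frac{\E[\|z\|^2]}{8N}\frob{\B\bPi_f}^2 .
\end{equation}
Both formulas also hold for the threshold rule of~\cite{hxzw}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ufs}.
\end{proof}

As $\|z\|\le2\eps$, Eq.~\eqref{eq:ufs} gives \cite[Thm.~1]{hxzw} with the remainder $o(\eps^2)$ improved to $O(\eps^3)$. By Lemma~\ref{lem:fan}, the single feature $f^*$ maximizes the leading term for every RIE and every pair $v,v'$.

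\begin{remark}\label{rem:rules}
Some restriction on the rules is necessary. Let $X=Y$ be uniform on three letters, so that $\sigma_1=\sigma_2=1$, and let $f$ take the values $0,1,\sqrt2$. The exact value of $h^1$ then determines the empirical distribution. An unrestricted rule could therefore imitate a rule based on two features, and achieve twice the leading term of~\eqref{eq:ufs}.
\end{remark}

\section{Interpreting Softmax Regression}

In this section, $X$ and $Y$ are $\eps$-dependent. A feature $s(x)\in\reals^k$, weights $w(y)\in\reals^k$, and a bias $b(y)$ define the joint distribution
\[
M(x,y)\defeq P_X(x)\,\frac{e^{w(y)^\T s(x)+b(y)}}{\sum_{y'}e^{w(y')^\T s(x)+b(y')}} .
\]
Up to an additive constant, the log-loss is $\loss\defeq D(P_{XY}\|M)$. We write $R\defeq P_XP_Y$ and $d\defeq b-\log P_Y$. The matrix $\XiX$ is now formed from $s$, and $\XiY$ has rows $\sqrt{P_Y(y)}\,\tilde w(y)^\T$.

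The linear perturbation suited to this problem is
\[
Q_s\defeq R\,(1+\ell_s),\qquad \ell_s(x,y)\defeq w_s(y)^\T\tilde s(x),
\]
where, with $+$ denoting the pseudoinverse,
\[
w_s(y)\defeq\bigl((\XiX)^\T\XiX\bigr)^{+}\,\E[\tilde s(X)\mid Y=y].
\]
By~\eqref{eq:row}, the numbers $\sqrt{R}\,\ell_s$ are the entries of $\B\bPi_s$. Hence
\begin{equation}\label{eq:ell}
\E_R[\ell_s^2]=2H(s)\le\eps^2,\qquad \ell_s=O\bigl(\sqrt{H(s)}\bigr),
\end{equation}
and in particular $Q_s>0$.

\begin{lemma}\label{lem:identity}
$Q_s$ is a distribution, and for all $s,w,b$,
\begin{equation}\label{eq:identity}
\loss=I(X;Y)-D(Q_s\|R)+D(Q_s\|M).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:identity}.
\end{proof}

The weights and bias enter~\eqref{eq:identity} only through the last term, which is nonnegative and can be made negligible. We optimize them first, and then the feature.

\subsection{Forward Feature Projection}

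Let $\loss^*(s)\defeq\inf_{w,b}\loss$, and define
\begin{align*}
\eta&\defeq\E_{P_Y}\bigl[(\mu_s^\T\tilde w(Y)+\tilde d(Y))^2\bigr],\\
\rho^2&\defeq\frob{\XiY(\XiX)^\T-\B\bPi_s}^2+\eta .
\end{align*}
The distance $\rho$ vanishes at $w=w_s$, $d=-\mu_s^\T w_s$, which is the forward projection of \cite[Thm.~2]{hxzw}.

\begin{theorem}\label{thm:forward}
For every feature $s$,
\begin{equation}\label{eq:gain}
I(X;Y)-\loss^*(s)=(1+O(\eps))\,H(s).
\end{equation}
Moreover, let $\eps^2\le\gamma\le\eps$. If $\rho\le\gamma$, then $\loss-\loss^*(s)=O(\gamma^2)$. Conversely, if $\loss-\loss^*(s)\le\gamma^2$, then $\rho=O(\gamma)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:forward}.
\end{proof}

\subsection{Universal Feature Selection}

Now let $s$ vary as well, and put $\loss^*\defeq\inf_s\loss^*(s)$. In \cite[Thm.~4]{hxzw}, the optimum is described through the quadratic approximation
\[
F\defeq\tfrac12\frob{\B-\XiY(\XiX)^\T}^2+\tfrac12\eta
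\]
of the loss. Part~(a) below is that description, and the other parts give its meaning for the log-loss itself.

\begin{theorem}\label{thm:softmax}
(a) The parameters $(s,w,b)$ minimize $F$ if and only if $\tilde d=-\mu_s^\T\tilde w$ and $\XiY(\XiX)^\T$ is an SVD of $\B$ truncated to its $k$ leading terms.

(b) We have $\loss^*=I(X;Y)-(1+O(\eps))H^*$, and every minimizer of $F$ satisfies $\loss=\loss^*+O(\eps^3)$.

(c) Along any family of distributions and parameters with $\eps\to0$, we have $\loss=\loss^*+o(\eps^2)$ if and only if $F=\min F+o(\eps^2)$. In that case $\tilde d=-\mu_s^\T\tilde w+o(\eps)$. If also $\sigma_k^2-\sigma_{k+1}^2\ge c\eps^2$ for a fixed $c>0$, then
\[
\bPi_s=\bPi_{f^*}+o(1),\qquad \XiY(\XiX)^\T=\B\bPi_{f^*}+o(\eps).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:softmax}.
\end{proof}

\section{Scoring Neural Networks}

The two problems share more than their optimizers. Eliminating the H-score between~\eqref{eq:ufs} and~\eqref{eq:gain} shows that they score every feature alike.

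\begin{corollary}
Let $X,Y$ be $\eps$-dependent, and let $h^k$ be the sample mean of a feature $s$ with nonsingular covariance. Over any RIE of $\eps$-attributes,
\[
\E[E_{h^k}(v,v')]=(1+O(\eps))\frac{\E[\|z\|^2]}{4N}\bigl(I(X;Y)-\loss^*(s)\bigr).
\]
\end{corollary}

Both sides are $O(\eps^4)$, so this comparison needs the relative error bounds and would be lost in an additive remainder $o(\eps^2)$.

\appendix

\subsection{Proof of Theorem~\ref{thm:ufs}}\label{app:ufs}

An invertible affine change of $f$ preserves $\bPi_f$ and the class of regular rules. We may thus assume $\E_{P_X}[f]=0$ and $\E_{P_X}[ff^\T]=\mathbf I$, so that $f=O(1)$. Let $P_1,P_2$ be the laws of $X$ given $v,v'$. Passing $P_{Y|V}=(1+O(\eps))P_Y$ through the channel $P_{X|Y}$ gives
\[
P_j=(1+O(\eps))P_X,\qquad m_j\defeq\E_{P_j}[f]=O(\eps).
\]
Put $m\defeq(m_1+m_2)/2$ and $\Delta\defeq m_1-m_2$. By~\eqref{eq:row} and~\eqref{eq:attr},
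\begin{equation}\label{eq:delta}
\Delta=(\B\XiX)^\T z .
\end{equation}
Since $\XiX$ has orthonormal columns, \eqref{eq:pointwise} asserts that the exponent is $(1+O(\eps))\|\Delta\|^2/8$.

\emph{Achievability.} Let $g\defeq\frac12\Delta^\T(f-m)=O(\eps)$, and decide $v$ when $\sum_l g(x_l)\ge0$. This is the threshold rule of~\cite{hxzw}.\footnote{Its two error probabilities are supermultiplicative in $n$, so the $\liminf$ defining its exponent is a limit, as in~\cite{hxzw}.} We have $\E_{P_2}[g]=-\frac14\|\Delta\|^2$ and $\E_{P_X}[g^2]=\frac14\|\Delta\|^2+\frac14(\Delta^\T m)^2$. From $e^g=1+g+(1+O(\eps))g^2/2$, we get
\[
\E_{P_2}[e^{g}]=1-(1+O(\eps))\,\|\Delta\|^2/8,
\]
and the same holds for $\E_{P_1}[e^{-g}]$. By Markov's inequality, the two error probabilities are at most $(\E_{P_2}[e^{g}])^n$ and $(\E_{P_1}[e^{-g}])^n$. This proves the lower bound.

\emph{Converse.} Take a regular rule and $0<r\le\eps$. There are an open ball $U$, whose center $t$ is within $r$ of $m$, and an index $j$, such that for infinitely many $n$ the rule rejects $P_j$ throughout $U$. Define
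\[
Q(x)\defeq P_j(x)+P_X(x)\,(t-m_j)^\T f(x).
\]
By the normalization of $f$, this sums to one and has $\E_Q[f]=t$ exactly. Also $Q/P_j-1=(1+O(\eps))(t-m_j)^\T f=O(\eps)$. So $Q$ is a distribution, and~\eqref{eq:kl} gives
\[
D\defeq D(Q\|P_j)=(1+O(\eps))\,\tfrac12\|t-m_j\|^2 .
\]
Let $A_n$ be the set of samples for which $h^k\in U$ and $Q^n\le e^{n(D+r)}P_j^n$. The weak law of large numbers gives $Q^n(A_n)\to1$, so
\[
P_j^n(h^k\in U)\ge P_j^n(A_n)\ge\tfrac12e^{-n(D+r)}
\]
for large $n$. The exponent of the rule is therefore at most $D+r$. As $\|t-m_j\|\le\frac12\|\Delta\|+r$, letting $r\to0$ proves~\eqref{eq:pointwise}.

\emph{Averaging.} By invariance, $\E[(a^\T z)^2]=\lambda\|a\|^2$ for all $a\in\cS$, with one constant $\lambda$. Summing over an orthonormal basis of $\cS$ gives $\lambda=\E[\|z\|^2]/N$. Summing over the columns of $\B\XiX$, which lie in $\cS$, gives $\E[\|\Delta\|^2]=\lambda\|\B\XiX\|_{\mathrm F}^2$ by~\eqref{eq:delta}. This proves~\eqref{eq:ufs}. \qed

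\subsection{Proof of Lemma~\ref{lem:identity}}\label{app:identity}

The numbers $(Q_s-P_{XY})/\sqrt R$ are the entries of $\B(\bPi_s-\mathbf I)$. This matrix annihilates $\XiX$ and $\sqrt{P_X}$, and its transpose annihilates $\sqrt{P_Y}$. So $Q_s$ and $P_{XY}$ give the same mean to $w(y)^\T\tilde s(x)$, to every function of $y$, and to every function of $x$. In particular, $Q_s$ sums to one. Since $\log(M/R)$ is a sum of three such functions,
\begin{align*}
I(X;Y)-\loss&=\E_{P_{XY}}\Bigl[\log\frac MR\Bigr]=\E_{Q_s}\Bigl[\log\frac MR\Bigr]\\
&=D(Q_s\|R)-D(Q_s\|M),
\end{align*}
which is~\eqref{eq:identity}. \qed

\subsection{Proof of Theorem~\ref{thm:forward}}\label{app:forward}

Let $\tau(x,y)\defeq\tilde w(y)^\T s(x)+\tilde d(y)$, which is $\log(M/R)$ minus its $P_Y$-average over $y$. Then $M=Re^\tau/\E_{P_Y}[e^{\tau(x,Y)}]$, so for $\max|\tau|\le1$,
\begin{equation}\label{eq:M}
M=R\,\bigl(1+\tau+O(\max\tau^2)\bigr).
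\end{equation}
The forward projection has $\tau=\ell_s$. There, \eqref{eq:ell} and~\eqref{eq:M} give $Q_s/M=1+O(H(s))$. Thus, by~\eqref{eq:kl} and~\eqref{eq:ell},
\begin{gather*}
0\le\inf_{w,b}D(Q_s\|M)=O(H(s)^2),\\
D(Q_s\|R)=(1+O(\eps))H(s).
\end{gather*}
Substituting in~\eqref{eq:identity} proves~\eqref{eq:gain}, and also shows that
\[
\loss-\loss^*(s)=D(Q_s\|M)+O(\eps^4).
\]

Next, $\rho^2=\E_R[(\tau-\ell_s)^2]$, because $\tau-\ell_s$ is the sum of $(\tilde w-w_s)^\T\tilde s$ and $\mu_s^\T\tilde w+\tilde d$, which are orthogonal under $R$. If $\rho\le\gamma$, then~\eqref{eq:M} gives $Q_s/M=1+O(\gamma)$, and~\eqref{eq:kl} gives $D(Q_s\|M)=O(\gamma^2)$. Conversely, if $\loss-\loss^*(s)\le\gamma^2$, then Pinsker's inequality gives $M=Q_s+O(\gamma)$, so $\log(M/R)=\ell_s+O(\gamma)$. Subtracting $P_Y$-averages yields $\tau=\ell_s+O(\gamma)$, that is, $\rho=O(\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:softmax}}\label{app:softmax}

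The rows of $\XiY(\XiX)^\T$ lie in the range of $\bPi_s$, so Pythagoras' theorem gives $F=\frac12\|\B\|_{\mathrm F}^2-H(s)+\frac12\rho^2$. By Lemma~\ref{lem:fan}, $\max_sH(s)=H^*$. Hence $\min F=\frac12\|\B\|_{\mathrm F}^2-H^*$, and~\eqref{eq:gain}, being uniform in $s$, gives the stated value of $\loss^*$. Therefore
\begin{align*}
F-\min F&=[H^*-H(s)]+\tfrac12\rho^2,\\
\loss-\loss^*&=[H^*-H(s)]+[\loss-\loss^*(s)]+O(\eps^3),
\end{align*}
where all brackets are nonnegative.

The parameters in~(a) attain $\min F$ by direct substitution. Conversely, a minimizer has $\rho=0$ and $H(s)=H^*$, so it has the stated form by Lemma~\ref{lem:fan}. Theorem~\ref{thm:forward} with $\gamma=\eps^2$ then completes~(b). The same theorem shows that $\rho=o(\eps)$ if and only if $\loss-\loss^*(s)=o(\eps^2)$, which gives the equivalence in~(c). The remaining claims follow from $\rho=o(\eps)$ and from Lemma~\ref{lem:fan} with $H^*-H(s)=o(\eps^2)$. \qed

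\subsection{Proof of Lemma~\ref{lem:fan}}\label{app:fan}

The numbers $a_i\defeq\|\bPi_f\psi_i\|^2$ lie in $[0,1]$ and sum to at most $k$. So $\alpha\defeq\sum_{i\le k}(1-a_i)$ is at least $\beta\defeq\sum_{i>k}a_i$, and
\begin{align*}
2(H^*-H(f))&=\sum_{i\le k}\sigma_i^2(1-a_i)-\sum_{i>k}\sigma_i^2a_i\\
&\ge(\sigma_k^2-\sigma_{k+1}^2)\,\alpha .
\end{align*}
The inequality follows, as $\|\bPi_f-\bPi_{f^*}\|_{\mathrm F}^2=\alpha+\beta\le2\alpha$.

The first sum above is at least $\sigma_k^2\alpha$, and the second is at most $\sigma_k^2\beta$. Thus $H(f)=H^*$ forces $a_i=1$ when $\sigma_i>\sigma_k$, and $a_i=0$ when $\sigma_i<\sigma_k$. The range of $\bPi_f$ then has an orthonormal basis of at most $k$ right singular vectors, whose squared singular values sum to $2H^*$. So $\B\bPi_f$ is a leading truncation of an SVD. \qed

\end{document}
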